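# Inexact Josephy–Newton framework under primal semistability and its applications to Newtonian methods for problems with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The local convergence theorem of Izmailov and Solodov for the inexact Josephy–Newton method requires semistability, a Lipschitzian estimate for the whole unknown. We extend the theorem to primal-dual generalized equations, with the primal variable in a Hilbert space and the multiplier in the dual of a Banach space. The Lipschitzian estimate is required only for the primal variable, and only under perturbations of the primal equation. No quantitative stability of the multiplier is assumed. In its place we use maximal monotonicity of the set-valued part, a Robinson-type condition, compactness of the second derivative of the constraint mapping, and uniqueness of the multiplier (or slightly less). If the subproblems are solvable and the perturbations are small in terms of primal quantities, the primal iterates converge superlinearly, although the multipliers may converge only weakly\*. For sequential quadratic programming (SQP) and linearly constrained Lagrangian methods we verify solvability under a second-order condition, when the Hessian is coercive up to a compact operator. We also obtain local superlinear convergence of SQP for a class of semilinear elliptic control problems with pointwise state constraints, under the linearized Slater condition, second-order sufficiency and uniqueness of the multiplier.

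**Keywords** Josephy–Newton method · Generalized equation · Semistability · Maximal monotone operator · Sequential quadratic programming · Linearly constrained Lagrangian method · State constraints

## 1 Introduction

The subject of this paper is local convergence of Newton-type methods for the generalized equation (GE)

$$\Phi(z)+N(z)\ni 0, \tag{1.1}$$

with $\Phi$ smooth and $N$ set-valued. The Josephy–Newton method [19] linearizes $\Phi$ at the current iterate $z^k$ and leaves $N$ intact. In the inexact version (iJNM) of Izmailov and Solodov [17], $z^{k+1}$ solves

$$\Phi(z^k)+\Phi'(z^k)(z-z^k)+\Omega(z^k,z-z^k)+N(z)\ni 0. \tag{1.2}$$

The multifunction $\Omega$ accounts for truncation and for structural differences between a given algorithm and the Newton method. The analysis in [17] rests on a notion due to Bonnans [3].

**Definition 1.1** A solution $\bar z$ of (1.1) is *semistable* if $\|z-\bar z\|=O(\|w\|)$ for all $z$ near $\bar z$ and all small $w\in\Phi(z)+N(z)$.

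**Theorem 1.1** ([17, Theorem 2.1]) *Let $\bar z\in\mathbf R^s$ be a semistable solution of (1.1), with $\Phi$ differentiable near $\bar z$ and $\Phi'$ continuous at $\bar z$. Suppose that the subproblem at each $z$ near $\bar z$ admits a step $\zeta(z)$ tending to $0$ as $z\to\bar z$. Suppose also that the perturbations $\omega\in\Omega(z,\zeta)$ occurring in solutions of subproblems satisfy $\|\omega\|=o(\|\zeta\|+\|z-\bar z\|)$.*

*Then for some $\delta>0$ and all $z^0$ near $\bar z$ there are trajectories of (1.2) with*

$$\|z^{k+1}-z^k\|\le\delta, \tag{1.3}$$

*and all of them converge to $\bar z$ superlinearly. The rate is quadratic if $\|\Phi'(z)-\Phi'(\bar z)\|=O(\|z-\bar z\|)$ and $\|\omega\|=O((\|\zeta\|+\|z-\bar z\|)^2)$.*

This theory has been extended to reduced smoothness [16, 18] and to Banach spaces [6, 7]. Nonisolated solutions are allowed in [10, 16] under a Lipschitzian error bound, which also underlies the recent analysis of stabilized SQP in [14]. Lee and Wright [20] treat regularized methods under a Hölderian error bound with exponent greater than $1/2$ and a semidefiniteness condition.

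All these results need an estimate for the *whole* variable $z$. For Karush–Kuhn–Tucker (KKT) systems, $z$ includes the multiplier, and outside the polyhedral case this is a serious requirement. In finite-dimensional conic optimization, it leads to assuming calmness of the multiplier mapping in addition to uniqueness of the multiplier [21]. With infinitely many inequality constraints, multipliers are measures, and the dual iterates may stay at a fixed distance from the true multiplier. Then even (1.3) cannot be met (Example 3.1).

We remove this requirement for GEs with primal-dual structure. Let $X$ be a real Hilbert space, $W$ a real Banach space, $Y=W^*$, $z=(x,y)\in X\times Y$, and

$$\Phi(z)=\bigl(\Psi(x)+G'(x)^*y,\ -G(x)\bigr),\qquad N:X\times Y\to 2^{X\times W}. \tag{1.4}$$

Throughout, $\bar z=(\bar x,\bar y)$ solves (1.1), the mapping $\Psi:X\to X$ is differentiable and $G:X\to W$ is twice differentiable near $\bar x$, and $\Psi'$ and $G''$ are continuous at $\bar x$. The mapping $\Psi$ need not be a gradient. Every GE covered by Theorem 1.1 has this form with $W=\{0\}$. Put $\Phi_0(z)=\Phi(\bar z)+\Phi'(\bar z)(z-\bar z)$.

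**Definition 1.2** The solution $\bar z$ is *primally semistable* if there exists $\kappa>0$ such that

$$\Phi_0(x,y)+N(x,y)\ni(r,0)\quad\Longrightarrow\quad\|x-\bar x\|\le\kappa\|r\| \tag{1.5}$$

for all $x$ near $\bar x$, all small $r\in X$, and all $y\in Y$.

This condition does not estimate $y$, and it does not involve perturbations of the second equation. For $W=\{0\}$ it is equivalent to semistability, because $\Phi(z)-\Phi_0(z)=o(\|z-\bar z\|)$.

The difficulty is that a Newton step does perturb the second equation, by a term $s$ of second order in the primal error. The primal solution can react to it by an amount of order $\|s\|^{1/2}$, which just fails to give a contraction. We show that $\|s\|$ can be replaced by $\langle y-y',s\rangle$, where $y$ and $y'$ are two approximate multipliers. Under a compactness assumption, their weak\* proximity makes this term negligible.

In Sect. 2 we prove the resulting convergence theorem, which contains Theorem 1.1 as the case $W=\{0\}$, and we show that primal semistability is necessary for its conclusion. Sections 3 and 4 treat sequential quadratic programming (SQP) and linearly constrained Lagrangian methods. Section 5 deals with pointwise state constraints.

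Some ingredients come from earlier work. Square-root estimates for minimizers under perturbed constraints are classical [4, Sect. 4.4]; Anitescu [2] compensates for the square root by using a second-order model of the constraints. Primal error estimates are used in [9] to obtain primal rates for sequences assumed to converge. The degree argument in Sect. 3 follows a standard pattern [8, Chap. 5], as does the use of Legendre forms [4, Sect. 3.3].

We use the pairing $\langle(r,s),(x,y)\rangle=\langle r,x\rangle+\langle y,s\rangle$, and monotonicity refers to it. The operator $yG''(x)$ on $X$ is defined by $\langle (yG''(x))\xi,\xi'\rangle=\langle y,G''(x)[\xi,\xi']\rangle$. We write

$$H(z)=\Psi'(x)+yG''(x),\qquad \bar H=H(\bar z),\qquad B=G'(\bar x),$$

so that $\Phi'(z)\zeta=(H(z)\xi+G'(x)^*\eta,\,-G'(x)\xi)$ for $\zeta=(\xi,\eta)$. The set of multipliers is $\Lambda=\{y\mid \Phi(\bar x,y)+N(\bar x,y)\ni0\}$. Normal and tangent cones to a closed convex set $Q$ are denoted by $N_Q$ and $T_Q$.

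## 2 Inexact Josephy–Newton method under primal semistability

Replacing $\bar H$ in $\Phi_0+N$ by the identity gives the multifunction

$$M(z)=\bigl(\Psi(\bar x)+x-\bar x+B^*y,\ -G(\bar x)-B(x-\bar x)\bigr)+N(z). \tag{2.1}$$

When $W\ne\{0\}$, we use the following hypotheses.

**(H1)** $N$ is maximal monotone.

**(H2)** The inclusion $M(z)\ni p$ is solvable for every small $p=(p_1,p_2)\in X\times W$.

**(H3)** There is a compact convex symmetric set $S\subset W$ that contains $G''(\bar x)[\xi,\xi']$ whenever $\|\xi\|,\|\xi'\|\le1$, and on which all elements of $\Lambda$ coincide.

For KKT systems, (H2) follows from Robinson's constraint qualification (Sect. 3). Hypothesis (H3) holds if $\Lambda=\{\bar y\}$ and $G''(\bar x)$ is compact, i.e., maps bounded sets to relatively compact sets. Define

$$|y|_S=\max_{h\in S}\langle y,h\rangle,\qquad d(z)=\|x-\bar x\|+|y-\bar y|_S .$$

Then $|\cdot|_S$ is a continuous seminorm, and $\|yG''(\bar x)\|\le|y|_S$. For $W=\{0\}$ we take $S=\{0\}$.

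Under (H1), cancellation of the terms containing $B$ gives

$$\langle p-p',z-z'\rangle\ge\|x-x'\|^2\qquad\forall\,p\in M(z),\ p'\in M(z'). \tag{2.2}$$

In particular, $M^{-1}(0)=\{\bar x\}\times\Lambda$. We begin with the behavior of approximate multipliers.

**Lemma 2.1** *Let $W\neq\{0\}$, and let* (H1)–(H3) *hold.*

(a) *There exist $\varepsilon_0,R>0$ such that $\emptyset\ne M^{-1}(p)\subset\{z\mid\|x\|+\|y\|\le R\}$ whenever $\|p\|\le\varepsilon_0$.*

(b) *If $p^j\in M(z^j)$, $x^j\to\bar x$, $\|p^j_1\|=o(1+\|y^j\|)$ and $p_2^j\to0$, then $p^j\to0$.*

(c) *If $p^j\in M(z^j)$ and $p^j\to0$, then $d(z^j)\to0$, and all weak\* cluster points of $\{y^j\}$ belong to $\Lambda$.*

*Proof* A monotone operator from a Banach space into its dual is locally bounded at each interior point of its domain [25]. Applying this to $M^{-1}$ and using (H2), we obtain (a).

For (b), choose $h^j\in W$ with $\|h^j\|=\varepsilon_0$ and $\langle y^j,h^j\rangle\ge\varepsilon_0\|y^j\|/2$, and take $\hat z^j\in M^{-1}(0,h^j)$. By (2.2) and (a),

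$$\varepsilon_0\|y^j\|/2-\varepsilon_0R\le\langle y^j-\hat y^j,h^j\rangle\le\langle p^j,z^j-\hat z^j\rangle=o(1+\|y^j\|).$$

Hence $\{y^j\}$ is bounded, and so $p^j\to0$.

In (c), $\{z^j\}$ is bounded by (a), and $\|x^j-\bar x\|^2\le\langle p^j,z^j-\bar z\rangle\to0$. Let a subnet of $\{y^j\}$ converge weakly\* to $\mu$, and let $n^j\in N(z^j)$ be the element that corresponds to $p^j$ in (2.1). Along the subnet, the first component of $n^j$ is bounded and converges weakly to $-\Psi(\bar x)-B^*\mu$, while the second converges in norm to $G(\bar x)$. Thus, in each of the two products that make up the inequality $\langle n^j-n,z^j-z\rangle\ge0$, $n\in N(z)$, one factor converges in norm. Passing to the limit and using maximality of $N$, we obtain $\mu\in\Lambda$.

If $|y^j-\bar y|_S\not\to0$, then along a subsequence $\langle y^j-\bar y,h^j\rangle\ge c>0$, with $h^j\in S$ and $h^j\to h\in S$. A weak\* cluster point $\mu$ of this subsequence satisfies $\langle\mu-\bar y,h\rangle\ge c$, contrary to (H3). □

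The next estimate extends (1.5) to perturbations of both equations.

**Proposition 2.1** *Under the assumptions of Lemma 2.1, let $\bar z$ be primally semistable. Then there exists $c>0$ with the following property. Let $(r,s)\in\Phi_0(z)+N(z)$, with $x$ near $\bar x$ and $(r,s)$ small, and put*

$$p=\bigl(r+(I-\bar H)(x-\bar x),\ s\bigr). \tag{2.3}$$

*Then $p\in M(z)$, the set $M^{-1}(p_1,0)$ is nonempty, and each of its elements $z'$ satisfies*

$$\|x-\bar x\|\le c\bigl(\|r\|+\langle y-y',s\rangle^{1/2}\bigr). \tag{2.4}$$

*Proof* The first two assertions follow from (2.1) and Lemma 2.1(a). By (2.2),

$$\|x-x'\|^2\le\langle y-y',s\rangle\le2R\|s\|.$$

The inclusion $(p_1,0)\in M(z')$ can be written as

$$\Phi_0(z')+N(z')\ni\bigl(r+(I-\bar H)(x-x'),\ 0\bigr).$$

Here $x'$ is near $\bar x$ and the right-hand side is small, so (1.5) applies to $z'$. Therefore

$$\|x-\bar x\|\le\|x-x'\|+\|x'-\bar x\|\le\kappa\|r\|+(1+\kappa\|I-\bar H\|)\|x-x'\|,$$

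which gives (2.4). □

We now state the main result.

**Theorem 2.1** *Let $\bar z$ be a primally semistable solution of (1.1), (1.4). If $W\ne\{0\}$, assume* (H1)–(H3)*; if $W=\{0\}$, $N$ may be arbitrary. Let $\Omega$ satisfy the following for every $\rho>0$.*

**(A1)** *For each $\delta>0$, the GE*

$$\Phi(z)+\Phi'(z)\zeta+\omega+N(z+\zeta)\ni0,\qquad\omega=(a,b)\in\Omega(z,\zeta), \tag{2.5}$$

*has a solution $\zeta=(\xi,\eta)$ with $\|\xi\|\le\delta$ whenever $\|y\|\le\rho$ and $d(z)$ is small enough.*

**(A2)** *With $\tau=\|\xi\|+\|x-\bar x\|$, the estimates*

$$\|a\|=o(\tau)(1+\|\eta\|)+O(\tau|\eta|_S),\qquad\operatorname{dist}(b,\tau^2S)=o(\tau^2) \tag{2.6}$$

*hold as $d(z)\to0$ and $\xi\to0$, uniformly over all $(z,\zeta,\omega)$ satisfying (2.5) and $\|y\|\le\rho$.*

*Then for every $\rho>0$ there exists $\delta>0$ such that, whenever $\|y^0\|\le\rho$ and $d(z^0)$ is small enough, (1.2) has a trajectory satisfying*

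$$\|x^{k+1}-x^k\|\le\delta,\qquad k=0,1,\ldots \tag{2.7}$$

*For every such trajectory, $\{x^k\}$ converges to $\bar x$ Q-superlinearly, $d(z^k)\to0$, and $\{y^k\}$ is bounded, with all its weak\* cluster points in $\Lambda$. In particular, $y^k\to\bar y$ weakly\* if $\Lambda=\{\bar y\}$.*

*Moreover, $d(z^{k+1})=O(d(z^k)^2)$ under the following additional conditions:*

**(Q1)** *$\|\Psi'(x)-\Psi'(\bar x)\|+\|G''(x)-G''(\bar x)\|=O(\|x-\bar x\|)$, and $G''(x)[\xi,\xi']\in S$ for $x$ near $\bar x$ and $\|\xi\|,\|\xi'\|\le1$;*

**(Q2)** *(2.6) holds in the stronger form $\|a\|=O(\tau(\tau+d(z)+|\eta|_S))$, $b\in\tau^2S$;*

**(Q3)** *$|y-\bar y|_S=O(t)$ as $t\to0+$, uniformly for $z\in M^{-1}(p)$ with $\|p_1\|\le t$, $p_2\in tS$.*

*Proof* Fix $\rho$; if $W\neq\{0\}$, we may assume that $\rho\ge R$. Consider any $(z,\zeta,\omega)$ satisfying (2.5) and $\|y\|\le\rho$. Put $z^+=z+\zeta$, $e=x-\bar x$ and $e^+=x^+-\bar x$, so that $\|e^+\|\le\tau\le\|e^+\|+2\|e\|$. By (2.5),

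$$(r,s):=\Phi_0(z^+)-\Phi(z)-\Phi'(z)\zeta-\omega\ \in\ \Phi_0(z^+)+N(z^+).$$

Expanding at $\bar x$, we find

$$\begin{aligned}
r&=\bar He^+-(\Psi(x)-\Psi(\bar x))-(G'(x)-B)^*y^+-H(z)\xi-a\\
&=(\bar H-H(z))\xi-\bigl((y^+-\bar y)G''(\bar x)\bigr)e-a+o(\|e\|)(1+\|y^+\|),\\
s&=G(x)-G(\bar x)-Be+(G'(x)-B)\xi-b\\
&=\tfrac12G''(\bar x)[e,e]+G''(\bar x)[e,\xi]-b+o(\tau^2).
\end{aligned} \tag{2.8}$$

Furthermore,

$$\|H(z)-\bar H\|\le\|\Psi'(x)-\Psi'(\bar x)\|+\rho\|G''(x)-G''(\bar x)\|+|y-\bar y|_S. \tag{2.9}$$

Since $\|\eta\|\le\rho+\|y^+\|$ and $|\eta|_S\le d(z)+|y^+-\bar y|_S$, (A2) and (H3) yield

$$\|r\|=o(\tau)(1+\|y^+\|)+O(\tau|y^+-\bar y|_S),\qquad\operatorname{dist}(s,2\tau^2S)=o(\tau^2) \tag{2.10}$$

as $d(z)\to0$ and $\xi\to0$.

Let $W\ne\{0\}$. We first control $y^+$, on which no localization has been imposed. By (2.10), there exist $\delta_0,c_0>0$ such that $\|r\|\le c_0\tau(1+\|y^+\|)$ and $\|s\|\le c_0\tau^2$ whenever $d(z)\le\delta_0$ and $\|\xi\|\le\delta_0$. Let $p\in M(z^+)$ be given by (2.3) with $x^+$ in place of $x$. Applying Lemma 2.1 to arbitrary sequences of steps with $\tau\to0$, we see that

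$$p\to0,\quad d(z^+)\to0,\quad\text{and eventually }\|y^+\|\le R,\qquad\text{as }\tau\to0, \tag{2.11}$$

uniformly for $d(z)\le\delta_0$.

Now let $d(z)\to0$ and $\xi\to0$. Then $\|r\|=o(\tau)$ by (2.10) and (2.11). Take $z'\in M^{-1}(p_1,0)$. By Lemma 2.1, $\|y'\|\le R$ and $|y'-\bar y|_S\to0$. Hence

$$\langle y^+-y',s\rangle\le2\tau^2|y^+-y'|_S+2R\operatorname{dist}(s,2\tau^2S)=o(\tau^2),$$

and Proposition 2.1 gives $\|e^+\|=o(\tau)$. If $W=\{0\}$, the same estimate follows directly from (1.5) and (2.10), and the assertions of (2.11) about $z^+$ are trivial. Since $\tau\le\|e^+\|+2\|e\|$, in both cases

$$\|e^+\|=o(\|e\|)\qquad\text{uniformly as }d(z)\to0,\ \xi\to0. \tag{2.12}$$

Choose $\delta\in(0,\delta_0]$ so that $d(z)\le\delta$ and $\|\xi\|\le\delta$ imply $\|e^+\|\le\|e\|/2$, and thus $\tau\le3\|e\|$. By (A1), there is $\varepsilon_1\in(0,\delta]$ such that (2.5) has a solution with $\|\xi\|\le\delta$ whenever $d(z)\le\varepsilon_1$. By (2.11), there is $\varepsilon_2>0$ such that, for these $z$, the inequality $\tau\le3\varepsilon_2$ implies $d(z^+)\le\varepsilon_1$ and $\|y^+\|\le\rho$. Consequently, at each point of the set

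$$\{z\mid\|y\|\le\rho,\ d(z)\le\varepsilon_1,\ \|x-\bar x\|\le\varepsilon_2\}$$

a step with $\|\xi\|\le\delta$ exists. Every such step stays in this set and at least halves the primal error.

This proves that trajectories satisfying (2.7) exist, and that $x^k\to\bar x$ for all of them. Then $\tau\to0$ along the trajectory. The assertions about $d(z^k)$ and $y^k$ follow from (2.11) and Lemma 2.1(c), and the superlinear rate follows from (2.12).

Finally, assume (Q1)–(Q3). Let $z=z^k$, $z^+=z^{k+1}$ and $d=d(z^k)$, so that $\tau=O(d)$. If $W=\{0\}$, then $\|r\|=O(d^2)$, and (1.5) gives the claim. Otherwise, by (Q1), (Q2) and the scalar Taylor formula, $\langle\mu,s\rangle\le2\tau^2|\mu|_S$ for all $\mu\in Y$. Since $S$ is closed and convex, $s\in2\tau^2S$.

Put $t=\|p_1\|+2\tau^2$. By (Q3), both $|y^+-\bar y|_S$ and $|y'-\bar y|_S$ are $O(t)$. Under (Q1), the term $o(\|e\|)$ in (2.8) is $O(\|e\|^2)$, and the right-hand side of (2.9) is $O(d)$. Using also (2.4), we obtain

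$$\|r\|=O(d^2+dt),\qquad\|e^+\|=O(\|r\|+d\sqrt t).$$

Thus $t=O(\|r\|+\|e^+\|+d^2)=O(d^2+dt+d\sqrt t)$, which forces $t=O(d^2)$. It follows that $d(z^+)=O(d^2)$. □

For $W=\{0\}$ and $X=\mathbf R^s$, this is exactly Theorem 1.1, including the quadratic rate. For $W\ne\{0\}$, the weaker stability assumption has a price. The superlinear rate is a primal one, and the perturbations must be small relative to primal quantities. In particular, stabilized SQP is covered only through the case $W=\{0\}$.

Given (H1)–(H3), *primal semistability is necessary for the conclusion to hold for all $\Omega$ satisfying* (A1) *and* (A2). Suppose that it fails. Then $(r^j,0)\in\Phi_0(z^j)+N(z^j)$ for some $z^j$ with $\bar x\ne x^j\to\bar x$ and $r^j=o(\|x^j-\bar x\|)$. By Lemma 2.1, $\{y^j\}$ is bounded and $d(z^j)\to0$. Define

$$\Omega(z,\bar z-z)=\{\Phi(\bar z)-\Phi(z)-\Phi'(z)(\bar z-z)\},\qquad\Omega(z^j,0)=\{\Phi_0(z^j)-\Phi(z^j)-(r^j,0)\},$$

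and let $\Omega$ be empty elsewhere. Then (A1) holds with $\zeta=\bar z-z$, and the expansions (2.8) give (A2). Yet each $z^j$ generates a constant trajectory.

In finite dimensions the hypotheses simplify. There, a maximal monotone mapping has a nonempty bounded value at a point exactly when the point is interior to its domain [27, Corollary 12.38]. So under (H1), uniqueness of the multiplier implies (H2), and also (H3) with $S$ any large ball. Semistability implies uniqueness, as $\Lambda$ is convex, and by Lemma 2.1(c) it implies primal semistability. The converse fails.

**Example 2.1** Let $\alpha(t)=\exp(-1/|t|)$ for $0<|t|\le1/2$, with $\alpha(0)=0$, and let $Y_0\subset\mathbf R^2$ be the convex hull of the graph of $\alpha$. Take $X=\mathbf R$, $\Psi(x)=x$, $G(x)=(x^2/2,-x)$ and $N(z)=\{0\}\times N_{Y_0}(y)$. At $\bar x=0$ the only multiplier is $\bar y=0$. Since $\bar H=1$, (1.5) follows from (2.2). However, the point $x=0$, $y=(t,\alpha(t))$ solves the GE up to a residual of norm $\alpha(t)$. Thus $\bar z$ is not semistable, and no Hölderian error bound holds.

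The requirement on multipliers in (H3) cannot be omitted. Consider minimizing $x_2$ subject to $x_1^2/2-x_2\le0$ and $-x_2\le0$. All the other assumptions hold at $\bar x=0$, $\bar y=(1,0)$. But for $x_1\neq0$ and $0<y_1<2$, the exact method maps $(x_1,y_1)$ to $(x_1/2,y_1/2)$. This is the known attraction to critical multipliers [18, Chap. 7].

## 3 Sequential quadratic programming

Let $Q\subset X$ and $K\subset W$ be closed and convex, with $W\neq\{0\}$. Consider the system

$$\Psi(x)+G'(x)^*y+N_Q(x)\ni0,\qquad y\in N_K(G(x)). \tag{3.1}$$

For $\Psi=f'$, it is the KKT system for minimizing $f(x)$ subject to $x\in Q$, $G(x)\in K$. It has the form (1.1), (1.4) with $N(z)=N_Q(x)\times N_K^{-1}(y)$. The inverse of $N$ is the subdifferential of a proper lower semicontinuous convex function on $X\times W$, so (H1) holds by [26]. Let

$$D(x)=\{v\in Q\mid G(x)+G'(x)(v-x)\in K\}.$$

For $\Psi=f'$ and $\Omega\equiv\{0\}$, (1.2) is the KKT system of the SQP subproblem

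$$\text{minimize }\ \langle f'(x^k),v-x^k\rangle+\tfrac12\langle H(z^k)(v-x^k),v-x^k\rangle\quad\text{subject to }\ v\in D(x^k).$$

We use the name SQP for general $\Psi$ as well.

We assume Robinson's constraint qualification

$$0\in\operatorname{int}\{G(\bar x)+G'(\bar x)(Q-\bar x)-K\}. \tag{3.2}$$

We need the following standard consequences; see [24] and [4, Theorem 2.87, Remark 2.88, Theorem 3.9]. Condition (3.2) remains valid with $\bar x$ replaced by any $x$ near it. For such $x$,

$$\operatorname{dist}(v,D(x))=O\bigl(\operatorname{dist}(G(x)+G'(x)(v-x),K)\bigr)\quad\text{uniformly for }v\in Q\text{ near }\bar x, \tag{3.3}$$

$$N_{D(x)}(v)=N_Q(v)+G'(x)^*N_K(G(x)+G'(x)(v-x))\quad\text{for }v\in D(x). \tag{3.4}$$

Condition (3.2) also implies (H2). Indeed, it remains valid with $K$ replaced by $K-p_2$ for small $p_2$. Project $\bar x-\Psi(\bar x)+p_1$ onto the correspondingly modified set $D(\bar x)$. By (3.4), the projection has a multiplier, and the pair solves $M(z)\ni p$.

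To establish solvability of subproblems, we assume that

$$\bar H=P+L,\qquad\langle P\xi,\xi\rangle\ge\gamma\|\xi\|^2\ \ \forall\,\xi\in X,\qquad\gamma>0,\quad L\text{ compact}. \tag{3.5}$$

This is automatic if $\dim X<\infty$. The second-order condition is

$$\langle\bar H\xi,\xi\rangle>0\quad\forall\,\xi\in C(\bar x)\setminus\{0\}, \tag{3.6}$$

where $C(\bar x)=\{\xi\in T_Q(\bar x)\mid B\xi\in T_K(G(\bar x)),\ \langle\Psi(\bar x),\xi\rangle\le0\}$ is the critical cone.

We shall in fact need less than (3.6). Recall that a variational inequality with a Lipschitzian strongly monotone operator on a nonempty closed convex subset of $X$ has exactly one solution. Let $\Sigma(u)$ be the solution $v$ of

$$\Psi(\bar x)+P(v-\bar x)+L(u-\bar x)+N_{D(\bar x)}(v)\ni0 .$$

Then $\Sigma(\bar x)=\bar x$ and $\|\Sigma(u)-\Sigma(u')\|\le\|L(u-u')\|/\gamma$, so $\Sigma$ is continuous and compact. By (3.4), $v=\Sigma(u)$ and some multiplier solve the inclusion in (1.5) with $r=L(v-u)$. Under primal semistability it follows that

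$$\|u-\bar x\|\le c_1\|u-\Sigma(u)\|\quad\text{for }u\text{ near }\bar x,\qquad c_1=1+\kappa\|L\|. \tag{3.7}$$

The Leray–Schauder degree of $I-\Sigma$ on small balls around $\bar x$ is then defined. We call it the *index* of $\bar z$. Below, $U_\delta$ is the closed ball of radius $\delta$ centered at $\bar x$.

**Proposition 3.1** *Assume* (H3)*, (3.2) and (3.5).*

(a) *If (3.6) holds, then $\bar z$ is primally semistable and has index $1$.*

(b) *Let $\bar z$ be primally semistable with nonzero index. Let $\Omega(z,\zeta)=\{(a_z(x+\xi),0)\}$, where $a_z(x)=0$ and the Lipschitz constant of $a_z$ on $U_\delta$ tends to $0$ as $\delta\to0$, uniformly for $x\in U_\delta$ and bounded $y$. Then* (A1) *and* (A2) *hold.*

*Proof* (a) By (3.1), $\langle\Psi(\bar x),e\rangle\ge0$ whenever $\bar x+e\in D(\bar x)$. We claim that for some $\gamma_1>0$ and all small $e$ of this kind,

$$\langle\Psi(\bar x)+\bar He,e\rangle\ge\gamma_1\|e\|^2. \tag{3.8}$$

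Otherwise, there are such $e^j\to0$, $e^j\neq 0$, for which the left-hand side is at most $o(\|e^j\|^2)$. We may assume that $\xi^j=e^j/\|e^j\|$ converges weakly to some $\xi$. Then $\langle\Psi(\bar x),\xi\rangle\le0$, and tangent cones to convex sets are weakly closed, so $\xi\in C(\bar x)$. Moreover, $\limsup\langle\bar H\xi^j,\xi^j\rangle\le0$. By (3.5), this quadratic form is weakly sequentially lower semicontinuous, so (3.6) gives $\xi=0$. But then $L\xi^j\to0$ and $\liminf\langle\bar H\xi^j,\xi^j\rangle\ge\gamma$, a contradiction.

The inclusion in (1.5) implies that $x\in D(\bar x)$ and $\langle\Psi(\bar x)+\bar He-r,e\rangle\le0$ for $e=x-\bar x$. Hence (3.8) gives (1.5) with $\kappa=1/\gamma_1$.

Inequality (3.8) also holds with $P$ and $\gamma$ in place of $\bar H$ and $\gamma_1$. Hence it holds for $P+tL$, $t\in[0,1]$, with the constant $\min\{\gamma,\gamma_1\}$. Replacing $L$ by $tL$ in the definition of $\Sigma$ thus gives a compact homotopy whose only fixed point near $\bar x$ is $\bar x$. At $t=0$ the mapping is constant, so the index is $1$.

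(b) Since $\|a_z(x+\xi)\|=o(\|\xi\|)$, (A2) holds. To verify (A1), fix $\rho$ and define $F_z$ and $E_z$ by

$$F_z(v)=\Psi(x)+H(z)(v-x)+a_z(v)=\Psi(\bar x)+\bar H(v-\bar x)+E_z(v).$$

By (3.4), it suffices to find $v$ with $F_z(v)+N_{D(x)}(v)\ni0$ and $\|v-x\|\le\delta$. We may take $\delta$ as small as we wish.

Put $\theta=\gamma/(2\|L\|+2\gamma)$, and fix $\varepsilon\in(0,\gamma/2)$ with $2\varepsilon/\gamma<\theta/c_1$. Take $\delta$ small, and then $d(z)$ small. By (2.9), $E_z$ has Lipschitz constant at most $\varepsilon$ on $U_\delta$. Since $E_z(\bar x)\to0$, we also have $\|E_z\|\le2\varepsilon\delta$ there. By (3.3), $D(x)\cap U_\delta\ne\emptyset$.

For $u\in U_{\theta\delta}$, let $\Sigma_z(u)$ solve the variational inequality on $D(x)\cap U_\delta$ with the operator

$$v\mapsto\Psi(\bar x)+P(v-\bar x)+L(u-\bar x)+E_z(v).$$

This operator is strongly monotone with modulus $\gamma/2$. As before, $\Sigma_z$ is well defined, continuous and compact.

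Let $v=\Sigma_z(u)$ and $v_0=\Sigma(u)$, and note that $v_0\in U_{\delta/2}$. By (3.3), as $x\to\bar x$, the distances from $v$ to $D(\bar x)$ and from $v_0$ to $D(x)\cap U_\delta$ tend to zero uniformly in $u$. Test the two variational inequalities at the corresponding nearest points and add the results. This gives

$$\gamma\|v-v_0\|^2\le2\varepsilon\delta\|v-v_0\|+o(1).$$

Hence $\|\Sigma_z(u)-\Sigma(u)\|<\theta\delta/c_1$ on $U_{\theta\delta}$ when $d(z)$ is small enough. By (3.7), the linear homotopy between $\Sigma$ and $\Sigma_z$ has no fixed points on the boundary of $U_{\theta\delta}$. Since the index is nonzero, $\Sigma_z$ has a fixed point $v\in U_{\theta\delta}$. It is interior to $U_\delta$, so $F_z(v)+N_{D(x)}(v)\ni0$. Finally, $\|v-x\|\le\delta/2+\|x-\bar x\|\le\delta$. □

Taking $a_z\equiv0$ and applying Theorem 2.1, we obtain the following.

**Corollary 3.1** *Let $\bar z$ solve (3.1). Assume (3.2), (3.5), compactness of $G''(\bar x)$ and uniqueness of $\bar y$. Let (3.6) hold or, more generally, let $\bar z$ be primally semistable with nonzero index.*

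*Then for every $\rho>0$ there exists $\delta>0$ such that SQP has trajectories satisfying (2.7) whenever $\|y^0\|\le\rho$ and $d(z^0)$ is small enough. For all of them, $x^k\to\bar x$ Q-superlinearly and $y^k\to\bar y$ weakly\*.*

The subproblems may be truncated. Allowing residuals $\|a\|\le\|\xi\|^2$ and $\|b\|\le\|\xi\|^3$, for instance, preserves (A1) and (A2).

The next example shows that neither conclusion of Corollary 3.1 can be strengthened to its classical form.

**Example 3.1** With $\alpha$ from Example 2.1, consider the problem

$$\text{minimize }\ x_1^2/2+x_2\quad\text{subject to }\ tx_1^2/2-\alpha(t)x_1-x_2\le0\quad\forall\,t\in[-1/2,1/2],$$

with $W=C[-1/2,1/2]$. At $\bar x=0$, the only multiplier $\bar y$ is the Dirac measure at $0$. Condition (3.2) holds, $\bar H=\operatorname{diag}(1,0)$, and $C(\bar x)=\mathbf R_+\times\{0\}$. So Corollary 3.1 applies.

Start near $\bar x$ with $x_1^0>0$ and $y^0=\bar y$. All dual iterates are probability measures. The subproblem at $z=z^k$ is convex, has a unique primal solution, and does not depend on $x_2$. Applying (A1) and (2.12) with $x_2$ replaced by $0$, we obtain $|x_1^+|\le|x_1|/4$.

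Suppose that $x_1>0$, and let $m$ and $m^+$ be the means of $y$ and $y^+$. The KKT system of the subproblem says that

$$\int\alpha\,dy^+=(1+m)x_1^++(m^+-m)x_1\le2x_1, \tag{3.9}$$

and that $y^+$ is supported on the maximizers of $t\mapsto-\beta t-\alpha(t)x_1^+$, where $\beta=x_1^2/2-x_1x_1^+\ge x_1^2/4$.

If $x_1^+\le0$, the only maximizer is $-1/2$, which contradicts (3.9) for small $x_1$. Thus $x_1^+>0$. Since $\alpha$ is strictly convex and $\alpha'(0)=0$, the maximizer $t^+$ is unique and negative. By (3.9) it differs from $-1/2$, so $\beta=x_1^+|\alpha'(t^+)|$. Using $|\alpha'|=\alpha\log^2\alpha$ and (3.9), we conclude by induction that

$$x_1^{k+1}\ge\frac{x_1^k}{8\log^2(2x_1^k)},\qquad\|y^{k+1}-\bar y\|=2\qquad\forall\,k.$$

The primal convergence is superlinear but of no order greater than one, and the multipliers do not converge to $\bar y$ in norm. Condition (1.3) fails at the first step for every $\delta<2$.

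## 4 Linearly constrained Lagrangian methods

Linearly constrained Lagrangian (LCL) methods [22, 23] linearize the constraints and keep their nonlinear part in the objective. Put $\Delta_x(v)=G(v)-G(x)-G'(x)(v-x)$. The iterate $x^{k+1}$ is a stationary point of the problem

$$\text{minimize }\ f(v)+\langle y^k,\Delta_{x^k}(v)\rangle+\tfrac12\langle\Pi\Delta_{x^k}(v),\Delta_{x^k}(v)\rangle\quad\text{subject to }\ v\in D(x^k), \tag{4.1}$$

and $y^{k+1}$ is an associated multiplier. Here $\Pi:W\to Y$ is a fixed bounded symmetric operator, such as zero or, for a Hilbert space $W$, a multiple of the identity.

For nonlinear programs, superlinear convergence of LCL methods was proved in [17] under second-order sufficiency and the strict Mangasarian–Fromovitz condition, which together imply semistability. The following result does not need semistability.

**Corollary 4.1** *Let $\Psi=f'$. Under the assumptions of Corollary 3.1, its conclusions hold for the LCL method (4.1).*

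*Proof* The KKT system of (4.1) is (2.5) with $b=0$ and $a=a_z(x+\xi)$, where

$$a_z(v)=\Psi(v)+(G'(v)-G'(x))^*(y+\Pi\Delta_x(v))-\Psi(x)-H(z)(v-x).$$

We have $a_z(x)=0$ and

$$a_z'(v)=H(v,y)-H(x,y)+(\Pi\Delta_x(v))G''(v)+(G'(v)-G'(x))^*\,\Pi\,(G'(v)-G'(x)).$$

This derivative tends to zero as $x,v\to\bar x$, uniformly for bounded $y$. Hence Proposition 3.1 and Theorem 2.1 apply. □

## 5 SQP for optimal control with pointwise state constraints

Let $\mathcal O\subset\mathbf R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Let $\mathcal O_c\subset\mathcal O$ be open, and let $\Gamma\subset\mathcal O$ be compact. Controls $u\in L^2(\mathcal O_c)$ are extended by zero. Consider the problem

$$\begin{array}{ll}\text{minimize}&f(v,u)=\frac12\|v-v_d\|_{L^2}^2+\frac\nu2\|u\|_{L^2}^2\\[2pt]
\text{subject to}&-\Delta v+\varphi(v)=u\ \text{ in }\mathcal O,\qquad v=0\ \text{ on }\partial\mathcal O,\\[2pt]
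&u_a\le u\le u_b\ \text{ in }\mathcal O_c,\qquad v\le\psi\ \text{ on }\Gamma.\end{array} \tag{5.1}$$

Here $\nu>0$, $v_d\in L^2(\mathcal O)$, $\psi\in C(\Gamma)$, $\varphi\in C^2(\mathbf R)$ is nondecreasing, and $-\infty\le u_a<u_b\le+\infty$.

Convergence proofs for SQP in optimal control usually rest on Lipschitzian stability of the linearized optimality system, including the adjoint state. Such stability is known for first-order state constraints with ordinary differential equations [1], for mixed control-state constraints [13], and for some elliptic problems with controls acting on the whole domain [12]. We know of no earlier convergence result that covers (5.1) under the assumptions below.

Let $V=\{v\in H_0^1(\mathcal O)\mid\Delta v\in L^2(\mathcal O)\}$, with the norm $\|\Delta v\|_{L^2}$. This Hilbert space embeds into a Hölder space [11, Theorem 8.29], and hence compactly into $C(\overline{\mathcal O})$. Problem (5.1) fits Sect. 3 with $x=(v,u)$ and

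$$X=V\times L^2(\mathcal O_c),\qquad W=L^2(\mathcal O)\times C(\Gamma),\qquad G(x)=(G_1(x),G_2(x))=(-\Delta v+\varphi(v)-u,\ v|_\Gamma-\psi).$$

The set $Q$ is given by the control bounds, and $K=\{0\}\times\{h\mid h\le0\}$. A multiplier $y=(q,\mu)$ consists of an adjoint state $q\in L^2(\mathcal O)$ and a measure $\mu$ on $\Gamma$.

The SQP subproblem is to minimize $f(v,u)+\frac12\int q^k\varphi''(v^k)(v-v^k)^2$ subject to the linearized state equation and the original control and state constraints. It does not involve $\mu^k$.

The *linearized Slater condition* requires a pair $(\hat v,\hat u)\in Q$ that satisfies the state equation linearized at $\bar x$, with $\hat v<\psi$ on $\Gamma$. Condition (3.6) becomes a second-order sufficient condition of the type studied in [5]:

$$\int_{\mathcal O}(1+\bar q\varphi''(\bar v))\,\xi_v^2+\nu\|\xi_u\|_{L^2}^2>0\qquad\forall\,(\xi_v,\xi_u)\in C(\bar x)\setminus\{0\}. \tag{5.2}$$

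Denote by $\mathcal A$ the set of points of $\Gamma$ where $\bar v=\psi$.

**Corollary 5.1** *Let $(\bar v,\bar u)$ be a stationary point of (5.1) with a unique multiplier $(\bar q,\bar\mu)$. Assume the linearized Slater condition and (5.2).*

*Then there exists $\delta>0$ such that SQP has trajectories satisfying (2.7) from every $(v^0,u^0,q^0)$ near $(\bar v,\bar u,\bar q)$. For all of them, $(v^k,u^k)\to(\bar v,\bar u)$ Q-superlinearly in $V\times L^2(\mathcal O_c)$, and $(q^k,\mu^k)\to(\bar q,\bar\mu)$ weakly\*.*

*The multiplier is unique if $u_a<\bar u<u_b$ a.e. on a nonempty open set $\mathcal O_0\subset\mathcal O_c$, and either* (i) *$\mathcal A\subset\mathcal O_0$, or* (ii) *$\mathcal A$ has Lebesgue measure zero and $\mathcal O\setminus\mathcal A$ is connected.*

*Proof* The mappings $f$ and $G$ are twice continuously differentiable. The mapping $G''(\bar x)[\xi,\xi']=(\varphi''(\bar v)\xi_v\xi_v',\,0)$ is compact, because $V$ embeds compactly into $C(\overline{\mathcal O})$. So (H3) holds. Since $-\Delta+\varphi'(\bar v):V\to L^2(\mathcal O)$ is an isomorphism, the Slater condition implies (3.2), and thus (H2).

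To obtain (3.5), consider the auxiliary problem with the objective $f+\frac12\|G_1\|^2$ and the same constraints. It has the same multiplier and critical cone. Its Hessian is $\bar H+G_1'(\bar x)^*G_1'(\bar x)$, which satisfies (3.6). Up to a compact operator, this Hessian is given by the coercive form $\nu\|\xi_u\|^2+\|\Delta\xi_v+\xi_u\|^2$. By Proposition 3.1, the auxiliary problem is primally semistable and satisfies (A1) with $\Omega\equiv\{0\}$.

Both properties transfer to (5.1). The inclusion in (1.5) contains the equation $G_1'(\bar x)(x-\bar x)=0$, and is therefore the same for the two problems. The KKT system of the auxiliary subproblem at $(x,q-G_1(x),\mu)$ differs from that of the original subproblem at $(x,q,\mu)$ by the term $G_1'(x)^*(G_1(x)+G_1'(x)\xi)$, which vanishes at feasible points. So the two have the same solutions $z^+$. Since $G_1(x)\to0$ as $x\to\bar x$, (A1) holds for (5.1), and Theorem 2.1 gives the convergence assertions.

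Now let $(q,\mu)$ be the difference of two multipliers. Then $\mu$ is supported in $\mathcal A$, $q=0$ a.e. on $\mathcal O_0$, and

$$\int_{\mathcal O}q\,(-\Delta\chi+\varphi'(\bar v)\chi)+\int_\Gamma\chi\,d\mu=0\qquad\forall\,\chi\in V. \tag{5.3}$$

In case (i), testing with $\chi\in C_c^\infty(\mathcal O_0)$ gives $\mu=0$, and then (5.3) gives $q=0$.

In case (ii), $\Delta q=\varphi'(\bar v)q$ in $\mathcal O\setminus\mathcal A$, so $q\in H^2_{\rm loc}$ there. By unique continuation [15, Theorem 17.2.6], an $H^2_{\rm loc}$ function with $|\Delta q|\le c|q|$ on a connected open set is zero if it vanishes on a nonempty open subset. Hence $q=0$ on $\mathcal O\setminus\mathcal A$, and so a.e. in $\mathcal O$. Then (5.3) gives $\mu=0$. □

Corollary 5.1 needs neither strict complementarity nor any regularity of the measure $\bar\mu$. Case (ii) includes every finite active set, however degenerate the contact.

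It also covers problems that are not semistable. Let $\Gamma$ be a line segment and $\mathcal O_c$ a ball with closure in $\mathcal O\setminus\Gamma$. Take $\psi=0$, $\varphi(0)=0$, no control bounds, and $(\bar v,\bar u)=0$. Denote by $q_\mu$ the solution of (5.3) for a given $\mu$. Let $\bar\mu$ be a small positive multiple of the length measure on $\Gamma$. Put $\bar q=\chi_0q_{\bar\mu}$, where $\chi_0\in C_c^\infty(\mathcal O)$ equals $1$ near $\Gamma$ and $0$ on $\mathcal O_c$.

Then $v_d=(-\Delta+\varphi'(0))\bar q+\bar\mu$ is a smooth function, and with this $v_d$ the KKT system holds. The control $\hat u=-1$ gives the Slater condition by the maximum principle, (5.2) holds because $\bar q$ is small, and (ii) is satisfied.

For every $\mu$ with bounded density with respect to $\bar\mu$ and all small $t$, the point $(\bar x,\bar q+tq_\mu,\bar\mu+t\mu)$ solves the KKT system up to a residual of norm $|t|\,\|q_\mu\|_{L^2(\mathcal O_c)}$. A Lipschitzian estimate for the adjoint state alone would therefore give

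$$\|q_\mu\|_{L^2(\mathcal O)}\le c\,\|q_\mu\|_{L^2(\mathcal O_c)}$$

on the infinite-dimensional space of all such $q_\mu$. This is impossible, since restriction to $\mathcal O_c$ is compact on that space by interior elliptic regularity. Thus semistability fails even if $\mu$ is not counted among the unknowns, while Corollary 5.1 applies.
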